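\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\A}{\mathcal{A}}
\newcommand{\T}{\mathbf{T}}
\newcommand{\F}{\mathbf{F}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\shift}[2]{#1\langle #2\rangle}
\newcommand{\step}{\mathit{step}}
\newcommand{\ngd}{\mathit{ng}}
\newcommand{\nogoods}{\mathit{nogoods}}
\newcommand{\trans}{\mathit{trans}}

\title{On shifting learned constraints in temporal ASP:\\
a short proof of the generalization theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An ASP solver that works on a temporal problem learns constraints about particular time steps, although its rules are alike at every step. Romero, Schaub and Strauch proved that, if a temporal program is \emph{internal} with respect to an initial condition, then under that condition every constraint learned by resolution holds at all steps. We give a short, self-contained proof in their setting of finite ground programs with normal rules, choice rules and integrity constraints. A solution is extended to a path that is infinite in both directions, and this path is shifted in place of the constraint. The argument needs no splitting of programs, no shifting of derivations and no case distinction, and it treats atoms and rule bodies alike. We also prove the converse: if all resolvents generalize in this way for all horizons, then the program is internal with respect to the initial condition.

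\medskip\noindent
\textsc{Keywords:} Answer Set Programming, Nogood Learning, Temporal Reasoning
\end{abstract}

\section{Introduction}\label{sec:intro}

In Answer Set Programming (ASP; \cite{GL88}), a dynamic problem is commonly solved by unrolling its rules up to some horizon. It is tempting to copy a constraint learned at one step to all the others. The obstacle lies at the two ends of the time interval, where a copy may depend on rules that were never instantiated. Romero, Schaub and Strauch~\cite{RSS25} showed that this does no harm for \emph{internal} programs. Roughly, these are the programs whose initial states have an infinite past and whose reachable states have a successor. Their result, which we call the \emph{generalization theorem}, is Theorem~6 of~\cite{RSS25}, with Theorem~5 as a special case.\footnote{Numbers refer to the arXiv version of~\cite{RSS25}.}

We prove the theorem by removing the two ends. Call a path of the transition graph a \emph{run} if it is indexed by all integers. No run violates a learned constraint, and a shifted run is again a run. Hence no run violates any shift of a learned constraint. For an internal program, every solution that meets the initial condition is part of a run, and the theorem follows.

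Section~\ref{sec:example} illustrates the idea. Sections~\ref{sec:background} and~\ref{sec:temporal} fix the definitions for ordinary and temporal programs. Section~\ref{sec:generalization} states the generalization theorem, and Section~\ref{sec:converse} its converse. Section~\ref{sec:conclusion} concludes, and Appendix~\ref{sec:proofs} has the proofs.

The replication of learned clauses over time goes back to Shtrichman's work on bounded model checking~\cite{Sht00}. Ivrii and Strichman~\cite{IS21} record for each clause how far its derivation can be moved inside the formula. The system \textit{ginkgo}~\cite{GKKLRS16} validates generalized constraints by a separate proof, while~\cite{RSS22} makes generalization sound by translating the program. Our argument draws on two familiar ideas. One is that a symmetry of a formula preserves its consequences, which underlies the symmetry rule~\cite{Kri85} and symmetric learning~\cite{BNOS10}. The other is the space of two-way infinite paths of a graph with its shift map, a basic object of symbolic dynamics~\cite{LM95}. There, graphs without sources and sinks are called essential.

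The only earlier proof of the theorem that we know is the one in~\cite{RSS25}, and the idea of prolonging paths at both ends comes from it (Propositions~3 and~4). That proof first relates nogoods to paths through the stable models of the unrolled program, using the Splitting Set Theorem~\cite{LT94} (Lemma~1, Propositions~1 and~2, Theorems~2 and~4). It then shifts the derivation of the learned nogood (Lemma~2), cuts out the window of steps that the nogood mentions, and embeds this window in a path as long as the derivation requires. Windows of a single step form a separate case, and the details are given only for nogoods without body literals. Our proof keeps the prolongation and dispenses with the unrolled program, the shifted derivation, the windows and the cases. From the theory of ASP it needs only the standard description of stable models by nogoods, applied to one transition. We include a proof of that as well. The converse is not in~\cite{RSS25}, and the proof of the main theorem does not use it.

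\section{An example}\label{sec:example}

Consider a server that receives requests ($r$) and issues grants ($g$). A request must be granted at the next step, and two grants cannot be consecutive. With primes marking the previous step, this is the program $\Pi_1$:
\[
\{r\}\leftarrow \qquad\quad \{g\}\leftarrow \qquad\quad
\bot\leftarrow r',\neg g \qquad\quad \bot\leftarrow g',g .
\]
We instantiate it at steps $1,\dots,n$ and leave step $0$ open. By resolving the two constraints of step~$1$ on $g_1$, a solver can learn $\bot\leftarrow r_0,g_0$. The same derivation gives
\begin{equation}\label{eq:example}
\bot\leftarrow r_t,g_t
\end{equation}
for $0\le t<n$. For $t=n$ it would need the rules of step $n+1$. In fact, \eqref{eq:example} is wrong for $t=n$, because the sequence of states $(\emptyset,\dots,\emptyset,\{r,g\})$ is a solution. This solution cannot be continued.

Now let $\Pi_2$ extend $\Pi_1$ with $\bot\leftarrow\neg r',g$ and $\bot\leftarrow r',r$. These rules forbid unrequested grants and consecutive requests. Five transitions remain:
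\begin{equation}\label{eq:edges}
\emptyset\to\emptyset,\qquad \emptyset\to\{r\},\qquad \{r\}\to\{g\},\qquad
\{g\}\to\emptyset,\qquad \{g\}\to\{r\}.
\end{equation}
Every solution can now be continued forever in both directions. For example, the solution $(\{r\},\{g\},\{r\})$ is the underlined part of
\[
\dots,\ \emptyset,\ \emptyset,\ \underline{\{r\},\ \{g\},\ \{r\}},\ \{g\},\ \emptyset,\ \emptyset,\ \dots
\]
Such a sequence obeys the rules everywhere, so we may call any of its positions step $0$ and apply the learned constraint there. Thus~\eqref{eq:example} holds for all $t$, including $t=n$.

\section{Background}\label{sec:background}

We use the nogoods of~\cite{GKNS07}, extended to choice rules and integrity constraints as in~\cite{RSS25}.

A \emph{program} $P$ over a finite set $V$ of atoms consists of \emph{normal rules} $a\leftarrow B$, \emph{choice rules} $\{a\}\leftarrow B$ and \emph{integrity constraints} $\bot\leftarrow B$. In the first two cases, $a$ is the \emph{head}. The \emph{body} $B$ is a set of literals, whose positive and negated atoms form the sets $B^+$ and $B^-$. An atom is \emph{true} in a set $X$ of atoms if it belongs to $X$. A body $B$ is true in $X$ if $B^+\subseteq X$ and $B^-\cap X=\emptyset$. The \emph{reduct} $P^X$ contains $a\leftarrow B^+$ whenever $B^-\cap X=\emptyset$ and either $P$ contains $a\leftarrow B$, or $P$ contains $\{a\}\leftarrow B$ and $a\in X$. A set $X$ is a \emph{stable model} of $P$ if it is the least set closed under $P^X$ and no integrity constraint of $P$ has a body true in $X$.

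A \emph{signed literal} $\sigma$ is $\T v$ or $\F v$, for an atom or body $v$. Its complement $\overline\sigma$ has the other sign. A \emph{nogood} is a finite set of signed literals. An \emph{assignment} over a domain $D$ of atoms and bodies is a set of signed literals over $D$. It is \emph{total} if it contains exactly one of $\T v$ and $\F v$ for each $v\in D$. A \emph{solution} for a set $\Delta$ of nogoods is a total assignment that includes no member of $\Delta$. The set $\Delta$ \emph{entails} a nogood if no solution for $\Delta$ includes it.

We also evaluate nogoods directly in a set $X$ of atoms, which may be infinite. The literal $\T v$ is true in $X$ if $v$ is, and $\F v$ is true in $X$ otherwise. We say that $X$ \emph{violates} a nogood if all its literals are true in $X$, and that $X$ \emph{respects} $\Delta$ if it violates no member of $\Delta$.

The \emph{resolvents} of $\Delta$ form the least set that includes $\Delta$ and, together with $\delta_1$ and $\delta_2$, contains $(\delta_1\setminus\{\sigma\})\cup(\delta_2\setminus\{\overline\sigma\})$ for every $\sigma$. The nogoods learned by conflict analysis are resolvents. A set $X$ that violates $(\delta_1\setminus\{\sigma\})\cup(\delta_2\setminus\{\overline\sigma\})$ violates $\delta_1$ if $\sigma$ is true in $X$, and $\delta_2$ if not. So resolution is \emph{sound}: a set that respects $\Delta$ violates no resolvent of $\Delta$.

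Let $\ngd(B)=\{\T a\mid a\in B^+\}\cup\{\F a\mid a\in B^-\}$. A body $B$ is \emph{external} for $U\subseteq V$ if it is the body of a rule with head in $U$, and $B^+\cap U=\emptyset$. The program $P$ has four kinds of nogoods.
\begin{itemize}
\item \emph{Body nogoods}: $\{\F B\}\cup\ngd(B)$ and $\{\T B,\overline\sigma\}$ for $\sigma\in\ngd(B)$, where $B$ is the body of a normal or choice rule. They force a solution to contain $\T B$ exactly when it includes $\ngd(B)$.
\item \emph{Rule nogoods}: $\{\F a,\T B\}$ for each $a\leftarrow B$, and $\ngd(B)$ for each $\bot\leftarrow B$.
\item \emph{Support nogoods}: $\{\T a\}\cup\{\F B\mid B\text{ is the body of a rule with head }a\}$, for $a\in V$.
\item \emph{Loop nogoods}: $\{\T a\}\cup\{\F B\mid B\text{ is external for }U\}$, for $a\in U\subseteq V$.
\end{itemize}
As the empty body is always true, we discard the nogoods with $\F\emptyset$ and erase $\T\emptyset$ from the rest. The result is denoted by $\Sigma_P$. The next statement is the Lin--Zhao theorem~\cite{LZ04} in the form of~\cite{GKNS07}, with choice rules and integrity constraints allowed.

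\begin{theorem}\label{thm:stable}
A set $X\subseteq V$ is a stable model of a program $P$ over $V$ iff $X$ respects $\Sigma_P$.
\end{theorem}

\section{Temporal programs, nogoods and runs}\label{sec:temporal}

Apart from runs, the notions of this section come from~\cite{RSS25}. Fix a finite set $\A$ of atoms. A \emph{state} is a set $X\subseteq\A$, and $X'=\{a'\mid a\in X\}$ is its primed copy. A \emph{temporal program} $\Pi$ is a program over $\A\cup\A'$ whose heads lie in $\A$ and whose integrity constraints each mention an atom of $\A$. Its \emph{transition program}, also over $\A\cup\A'$, and its \emph{temporal nogoods} are
\[
\trans(\Pi)=\Pi\cup\{\,\{a'\}\leftarrow{}\mid a\in\A\,\}
\qquad\text{and}\qquad
\Psi_\Pi=\Sigma_{\trans(\Pi)}.
\]
The \emph{transition graph} $G(\Pi)$ has an edge $(X,Y)$ between two states iff $X'\cup Y$ is a stable model of $\trans(\Pi)$. Its nodes are the endpoints of its edges. A \emph{path} of length $n$ is a sequence $(X_0,\dots,X_n)$ in which each $(X_{k-1},X_k)$ is an edge. A \emph{run} is such a sequence $(X_k)_{k\in\Z}$ indexed by all integers.

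\begin{example}
For the programs of Section~\ref{sec:example}, we have $\Psi_{\Pi_1}=\{\{\T r',\F g\},\{\T g',\T g\}\}$, and the edges of $G(\Pi_2)$ are those in~\eqref{eq:edges}.
\end{example}

For $k\in\Z$, the \emph{instance} $e[k]$ of a body, nogood or set of nogoods $e$ has $a_k$ in place of $a$ and $a_{k-1}$ in place of $a'$, also inside bodies. We write $[i,j]$ for $\{i,\dots,j\}$, and $\Psi_\Pi[i,j]$ for the union of the sets $\Psi_\Pi[k]$ with $k\in[i,j]$. For a horizon $n\ge1$, the solver works with $\Psi_\Pi[1,n]$. The domain $D_n$ of its solutions consists of the atoms $a_k$ with $k\in[0,n]$, and the instances $B[k]$ with $k\in[1,n]$ of the nonempty bodies of normal and choice rules.\footnote{We make explicit two conventions that are needed for the one-to-one correspondence in Theorem~2 of~\cite{RSS25}. First, an atom of $\A$ has a support nogood even if it has no unprimed occurrence in $\Pi$. Second, bodies that belong only to integrity constraints, and hence to no nogood, are left out of the domain. Keeping them would not affect Theorem~\ref{thm:main}. Indeed, a body $B[k]$ in one of its shifted nogoods either lies in $D_n$ or has $k=0$, whereas every constraint body instantiated in $[1,n]$ mentions an atom of a positive step.}
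An initial condition is a partial assignment $I$ over $\A$, and it is imposed by
\[
\nogoods(I)=\{\{\F a_0\}\mid\T a\in I\}\cup\{\{\T a_0\}\mid\F a\in I\}.
\]

We identify a finite or infinite sequence $\rho=(X_k)_k$ of states with the set of all atoms $a_k$ such that $a\in X_k$. If $\rho$ is defined at $k-1$ and $k$, then it violates an instance $\psi[k]$ exactly when $X_{k-1}'\cup X_k$ violates $\psi$, since instantiation only renames atoms. Hence Theorem~\ref{thm:stable} for $\trans(\Pi)$ reads:
\begin{equation}\label{eq:edge}
\rho\text{ respects }\Psi_\Pi[k]
\quad\text{iff}\quad
(X_{k-1},X_k)\text{ is an edge of }G(\Pi).
\end{equation}

\section{Generalization to all time steps}\label{sec:generalization}

For an instantiated nogood $\delta$ and an integer $t$, the \emph{shift} $\shift{\delta}{t}$ adds $t$ to the subscript of every atom, also inside bodies. The set $\step(\delta)$ collects the indices $k$ of the literals of $\delta$ over atoms $a_k$ and bodies $B[k]$.

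We recall the hypothesis of~\cite{RSS25}. A state is \emph{initial} wrt $I$ if it makes all literals of $I$ true and has an outgoing edge in $G(\Pi)$. It is \emph{reachable} wrt $I$ if a path leads to it from an initial state. It is \emph{loop-reachable} if a path leads to it from a state on a cycle, that is, on a closed path of positive length. The program $\Pi$ is \emph{internal wrt} $I$ if
\begin{enumerate}
\item[(i)] all initial states wrt $I$ are loop-reachable, and
\item[(ii)] all reachable states wrt $I$ have an incoming and an outgoing edge.
\end{enumerate}

\begin{example}
The program $\Pi_2$ is internal wrt $\emptyset$, because all nodes of its graph lie on the cycle $(\emptyset,\{r\},\{g\},\emptyset)$. The program $\Pi_1$ is not, because $\{r,g\}$ is reachable and has no outgoing edge.
\end{example}

\begin{theorem}[{\cite[Theorem~6]{RSS25}}]\label{thm:main}
Suppose that the temporal program $\Pi$ is internal wrt a partial assignment $I$, and that $\delta$ is a resolvent of $\Psi_\Pi[i,j]$, where $1\le i\le j$. Then $\Psi_\Pi[1,n]\cup\nogoods(I)$ entails $\shift{\delta}{t}$ for all $n\ge1$ and all integers $t$ with $\step(\shift{\delta}{t})\subseteq[0,n]$.
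\end{theorem}

By~\eqref{eq:edge}, a solution is a path. Condition~(i) gives this path an infinite past, and condition~(ii) an infinite future. If the resulting run violated $\shift{\delta}{t}$, then renumbering its states would give a run that violates $\delta$, against the soundness of resolution. The run depends on the solution alone, so $i$, $j$, $t$ and the steps of $\delta$ never have to be compared. Appendix~\ref{sec:proofs} gives the details.

\begin{corollary}[{\cite[Theorem~5]{RSS25}}]\label{cor:internal}
Suppose that every node of $G(\Pi)$ has an incoming and an outgoing edge, and that $\delta$ is a resolvent of $\Psi_\Pi[i,j]$, where $1\le i\le j$. Then $\Psi_\Pi[1,n]$ entails $\shift{\delta}{t}$ for all $n\ge1$ and all integers $t$ with $\step(\shift{\delta}{t})\subseteq[0,n]$.
\end{corollary}

\section{Can the hypothesis be weakened?}\label{sec:converse}

For $\Pi_1$, resolution detected a state without successors, and the resulting nogood became wrong when shifted to the last step. This happens for every reachable state without successors. Symmetrically, an initial state with a bounded past yields a resolvent that is wrong at step $0$. So the hypothesis of Theorem~\ref{thm:main} is necessary, as long as we ask for all resolvents and all horizons.

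\begin{theorem}\label{thm:converse}
Let $\Pi$ be a temporal program and $I$ a partial assignment. Suppose that $\Psi_\Pi[1,n]\cup\nogoods(I)$ entails $\shift{\delta}{t}$ whenever $n\ge1$, $1\le i\le j$, $\delta$ is a resolvent of $\Psi_\Pi[i,j]$, and $\step(\shift{\delta}{t})\subseteq[0,n]$. Then $\Pi$ is internal wrt $I$.
\end{theorem}

\section{Conclusion}\label{sec:conclusion}

A finite unrolling of a temporal program is not invariant under shifts in time, but the set of its runs is. For programs that are internal wrt an initial condition, the solutions that meet this condition are pieces of runs. The generalization theorem of Romero, Schaub and Strauch then follows from the soundness of resolution. Together with the converse, this shows that their condition holds exactly when all resolvents can be generalized to all steps, for every horizon.

\appendix
\section{Proofs}\label{sec:proofs}

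The first proof is the usual argument with unfounded sets (cf.~\cite{Lee05}). It is included only to make the paper self-contained.

\begin{proof}[Proof of Theorem~\ref{thm:stable}]
The empty body is true in $X$, so its elimination can be ignored. Body nogoods are never violated by $X$. The set $X$ respects the rule nogoods iff it is closed under $P^X$ and makes the body of every integrity constraint false. Both sides of the theorem imply this, so we assume it. Then the least set $L$ closed under $P^X$ is included in $X$. It remains to show that $L=X$ iff $X$ respects the support and loop nogoods.

Suppose that $U=X\setminus L$ is nonempty. If an external body $B$ for $U$ were true in $X$, then $P^X$ would have a rule $a\leftarrow B^+$ with $a\in U$ and $B^+\subseteq L$, although $L$ is closed. Hence $X$ violates the loop nogoods of $U$.

Suppose that $L=X$, and let $U\subseteq V$ meet $X$. Derive the atoms of $X$ one at a time from $P^X$. The first one in $U$ comes from a rule of $P$ whose body is true in $X$ and external for $U$. So $X$ violates no loop nogood of $U$, and this is clear also if $U$ is disjoint from $X$. Finally, the support nogood of $a$ includes the loop nogood of $\{a\}$, so it is not violated either.
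\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $S$ be a solution for $\Psi_\Pi[1,n]\cup\nogoods(I)$, and put $X_k=\{a\in\A\mid\T a_k\in S\}$ for $k\in[0,n]$. By the body nogoods in $\Psi_\Pi[1,n]$, the assignment $S$ consists of exactly the literals over $D_n$ that are true in $(X_0,\dots,X_n)$. So this sequence respects $\Psi_\Pi[1,n]$, and it is a path by~\eqref{eq:edge}. It also respects $\nogoods(I)$, and $n\ge1$, so $X_0$ is initial wrt $I$.

By~(i), some path leads from a cycle to $X_0$. Prepend that path, and before it infinitely many rounds of the cycle. By~(ii), the reachable state $X_n$ has a successor, which is reachable again, so we can append states forever. This gives a run $(X_k)_{k\in\Z}$ in which all literals of $S$ are true.

If $\shift{\delta}{t}\subseteq S$, then this run violates $\shift{\delta}{t}$, and so the run $(X_{k+t})_{k\in\Z}$ violates $\delta$. But every run respects $\Psi_\Pi[i,j]$ by~\eqref{eq:edge}, and therefore violates none of its resolvents. Hence $\shift{\delta}{t}\not\subseteq S$.
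\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:internal}]
Apply Theorem~\ref{thm:main} with $I=\emptyset$. Condition~(ii) holds by assumption. For~(i), follow incoming edges backwards from an initial state until a state repeats.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:converse}]
We use the completeness of resolution for consequences~\cite{Lee67}: if a finite set $\Delta$ of nogoods entails a nogood $\gamma$ over its domain, and $\gamma$ has no complementary literals, then some resolvent of $\Delta$ is a subset of $\gamma$.

As in the proof of Theorem~\ref{thm:main}, each solution for $\Psi_\Pi[1,n]$ is the set of literals over $D_n$ that are true in some path of length $n$. Conversely, by~\eqref{eq:edge}, each path of length $n$ gives a solution in this way. For $k\in[0,n]$, the path has the state $X$ at position $k$ iff its solution includes
\[
\gamma(X,k)=\{\T a_k\mid a\in X\}\cup\{\F a_k\mid a\in\A\setminus X\}.
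\]

For~(i), suppose that $X$ is initial but not loop-reachable, and let $N=2^{|\A|}$. Every path of length $N$ repeats a state, so none ends in $X$. Thus $\Psi_\Pi[1,N]$ entails $\gamma(X,N)$ and has a resolvent $\delta\subseteq\gamma(X,N)$. By assumption, $\Psi_\Pi[1,1]\cup\nogoods(I)$ entails $\shift{\delta}{-N}$, which is a subset of $\gamma(X,0)$. But an outgoing edge of $X$ gives a solution for this set that includes $\gamma(X,0)$, a contradiction.

For~(ii), initial states have an outgoing edge by definition and an incoming edge by~(i). Any other reachable state $X$ ends a path of length $n\ge1$ from an initial state, and so has an incoming edge. Suppose that it has no outgoing edge. Then $\Psi_\Pi[1,1]$ entails $\gamma(X,0)$ and has a resolvent $\delta\subseteq\gamma(X,0)$. By assumption, $\Psi_\Pi[1,n]\cup\nogoods(I)$ entails $\shift{\delta}{n}$, which is a subset of $\gamma(X,n)$. But the path to $X$ gives a solution for this set that includes $\gamma(X,n)$, again a contradiction.
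\end{proof}

\end{document}
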